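\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\Kuu}{\mathbf{K}_{\mathbf{uu}}}
\newcommand{\Kuf}{\mathbf{K}_{\mathbf{uf}}}
\newcommand{\Kff}{\mathbf{K}_{\mathbf{ff}}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfz}{\mathbf{z}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{Variational Orthogonal Features from One Random Wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Uncorrelated inducing features remove the cubic cost of sparse
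variational inference in Gaussian process models. Burt, Rasmussen and van der
Wilk characterized such features for stationary priors: they correspond to
orthogonal families in $L^2(\R^D)$. We give a shorter proof of this
characterization. Covariances between features depend only on the kernel, so
the Gaussian process can be replaced by a single plane wave with a random
frequency. A feature of a plane wave is a Fourier transform by definition.
This gives the construction, its converse and the cross covariances together,
with no additional hypotheses. We also deduce the Monte Carlo estimator and the
convergence result of the original work, and make its trigonometric features
rigorous for Mat\'ern and squared exponential kernels.
\end{abstract}

\section{Introduction}
Sparse variational methods approximate the posterior of a Gaussian process (GP)
through $M$ inducing features \citep{titsias2009}. With minibatches of size
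$\tilde N$, a training step costs $\mcO(\tilde NM^2+M^3)$ \citep{hensman2013}.
The cubic term comes from factorizing the feature covariance matrix $\Kuu$, and
it disappears if this matrix is diagonal.

The main result of \citet[Propositions 1 and 2]{burt2020} says when this
happens for a stationary prior $f$ with spectral density $s$. The features
$\int g_m(x)f(x)\,dx$ are uncorrelated exactly when
$g_m=\F^{-1}[\psi_m/\sqrt s]$ for an orthogonal family $\{\psi_m\}$ in
$L^2(\R^D)$. Their proof has a probabilistic stage, which turns a covariance
into a double integral of the kernel, and a Fourier stage, which expands that
integral in frequency, reorders it and factorizes it. We observe that the
second stage is a special case of the first, for a different process. Only the
first needs an argument, and that argument is one estimate.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} opens
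with the complete proof; its subsections give consequences and are not needed
for it. Section~\ref{sec:related} compares the proof with earlier ones.

\section{Background}\label{sec:background}
Write $C=(2\pi)^{D/2}$. Let $f$ be a zero-mean real GP on $\R^D$ with kernel
\begin{equation}\label{eq:kernel}
k(x,x')=C^{-1}\int e^{-i\omega\cdot(x-x')}s(\omega)\,d\omega ,
\end{equation}
where $s\geq0$ is integrable. Put $v=k(x,x)$, and assume $v>0$, since otherwise
$s$ and all covariances vanish. We take $f$ to be jointly measurable, as is
implicit whenever its paths are integrated. Inner products and covariances are
conjugate linear in their second argument.

\paragraph{Interdomain Features}
A function $g\in L^1(\R^D)$ defines the feature $\int g(x)f(x)\,dx$
\citep{lazaro2009}. Both this feature and the value $f(x)$ have the form
$\int f\,d\alpha$ for a finite complex measure $\alpha$, namely $g(x)\,dx$ or
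the point mass $\delta_x$.

\paragraph{Fourier Transforms}
We set $\F[g](\omega)=C^{-1}\int g(x)e^{-i\omega\cdot x}dx$. The map $\F$ is
injective on $L^1$. If $r$ and $g(x)=C^{-1}\int r(\omega)e^{i\omega\cdot
x}d\omega$ are both integrable, then $\F[g]=r$ almost everywhere
\citep[Section 8.3]{folland1999}. We use these facts only to rewrite
$g=\F^{-1}[r]$ as $\F[g]=r$, and conversely. If $s$ has zeros, $\psi/\sqrt s$
denotes a function $r$ with $\psi=\sqrt s\,r$; see
Appendix~\ref{app:conditions}.

\section{Orthogonal Features from a Random Wave}\label{sec:main}
We first check that any process with the same kernel can stand in for $f$.

\begin{lemma}\label{lem:same}
Let $h$ be a jointly measurable complex process with
$\E[h(x)\overline{h(x')}]=k(x,x')$, and let $\alpha,\beta$ be finite complex
measures. Then $\int h\,d\alpha$ exists almost surely and is square integrable,
and $\E\big[\int h\,d\alpha\;\overline{\int h\,d\beta}\,\big]$ is the same for
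all such $h$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz $\E|h(x)h(x')|\leq v$, so Tonelli's theorem gives
\[
\E\Big[\int|h|\,d|\alpha|\int|h|\,d|\beta|\Big]
\leq v\,|\alpha|(\R^D)\,|\beta|(\R^D)<\infty .
\]
The case $\beta=\alpha$ gives existence and square integrability. By the same
bound and Fubini's theorem, the expectation in the statement is
$\iint k\,d\alpha\,d\bar\beta$, which does not involve $h$.
\end{proof}

For $h=f$ these integrals have mean zero, again by Fubini's theorem, so the
expectation is their covariance. We now choose $h$ so that there is nothing
left to integrate.

\begin{theorem}\label{thm:main}
Let $g_1,\dots,g_M\in L^1(\R^D)$. Put $u_m=\int g_m(x)f(x)\,dx$ and
$\psi_m=\sqrt s\,\F[g_m]$. Then $\psi_m\in L^2(\R^D)$, and
\begin{equation}\label{eq:main}
\cov(u_m,u_{m'})=C\,\langle\psi_m,\psi_{m'}\rangle_{L^2},
\qquad
\cov(u_m,f(x))=C\,\F^{-1}[\psi_m\sqrt s](x).
\end{equation}
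\end{theorem}

\begin{proof}
Draw a frequency $\xi$ from the probability density $s/(Cv)$, and let
\[
w(x)=\sqrt v\,e^{-i\xi\cdot x}.
\]
Equation~\eqref{eq:kernel} says that $\E[w(x)\overline{w(x')}]=k(x,x')$. By the
definition of $\F$, the features of $w$ are
\[
z_m=\int g_m(x)w(x)\,dx=C\sqrt v\,\F[g_m](\xi).
\]
By Lemma~\ref{lem:same}, $\cov(u_m,u_{m'})=\E[z_m\overline{z_{m'}}]$ and
$\cov(u_m,f(x))=\E[z_m\overline{w(x)}]$. Written as integrals against the
density of $\xi$, these are the two formulas in \eqref{eq:main}. In particular
$C\|\psi_m\|_2^2=\E|z_m|^2<\infty$.
\end{proof}

The two propositions of \citet{burt2020}, under the conditions of their
Appendix A, are the two readings of the first formula.

\begin{prop}[Construction]\label{prop:ortho}
Let $\psi_1,\dots,\psi_M$ be pairwise orthogonal in $L^2(\R^D)$, with
$\psi_m/\sqrt s$ and $g_m=\F^{-1}[\psi_m/\sqrt s]$ integrable. Then
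$\cov(u_m,u_{m'})=c_m\delta_{m,m'}$, where $c_m=C\|\psi_m\|_2^2$.
\end{prop}

\begin{prop}[Converse]\label{prop:converse}
If $g_1,\dots,g_M\in L^1(\R^D)$ give pairwise uncorrelated features, then
$g_m=\F^{-1}[\psi_m/\sqrt s]$ for some pairwise orthogonal
$\psi_1,\dots,\psi_M\in L^2(\R^D)$.
\end{prop}

\begin{proof}[Proof of both propositions]
The relation $\psi_m=\sqrt s\,\F[g_m]$ holds by hypothesis in the first, and we
take it as the definition of $\psi_m$ in the second. By \eqref{eq:main}, $\Kuu$
is $C$ times the Gram matrix of the $\psi_m$, so one is diagonal exactly when
the other is.
\end{proof}

This completes the proof of the main result.

\subsection{Example: Trigonometric Features}\label{sec:trig}
For trigonometric $\psi_m$ cut off outside $[-a,a]$, the functions $g_m$ need
not be integrable, and \citet{burt2020} justify the features only
heuristically. Suppose $s$ is bounded. For $g\in L^1\cap L^2$,
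Theorem~\ref{thm:main} and Plancherel's identity $\|\F[g]\|_2=\|g\|_2$ give
\[
\E\Big|\int g(x)f(x)\,dx\Big|^2=C\|\sqrt s\,\F[g]\|_2^2
\leq C\|s\|_\infty\|g\|_2^2 .
\]
Hence for every $g_m\in L^2$ the limit
$u_m=\lim_{R\to\infty}\int_{|x|\leq R}g_m(x)f(x)\,dx$ exists in mean square. The
functions $\sqrt s\,\F[g_m\mathbf 1_{|x|\leq R}]$ converge in $L^2$ to
$\psi_m=\sqrt s\,\F[g_m]$. As $\sqrt s\in L^2$, both formulas in
\eqref{eq:main} pass to the limit.

For bounded $s$, Proposition~\ref{prop:ortho} therefore needs only
$\psi_m/\sqrt s\in L^2$. This holds for all compactly supported $\psi_m\in L^2$
if $s$ is also continuous and positive, as it is for Mat\'ern and squared
exponential kernels.

\subsection{Sampling the Evidence Lower Bound}
From now on the features are real and scaled so that $\Kuu=\bfI$. The
likelihood is Gaussian with variance $\sigma^2$, and the variational
distribution of the features is $\mathcal N(\bfm,\bfS)$. Let $\bfk_n$ be the
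$n$th column of $\Kuf$, with entries $\cov(u_m,f(x_n))$, and put
$\bfA=\bfm\bfm^\top+\bfS-\bfI$. The observation $(x_n,y_n)$ contributes
\[
-\tfrac12\log(2\pi\sigma^2)-\tfrac1{2\sigma^2}
\big(y_n^2-2y_n\bfm^\top\bfk_n+v+\bfk_n^\top\bfA\bfk_n\big)
\]
to the evidence lower bound.

The wave from the proof is also an estimator. With
$z_m=C\sqrt v\,\F[g_m](\xi)$, equation~\eqref{eq:main} reads
$\bfk_n=\E[\bfz\,\overline{w(x_n)}]$. So if $(\bfz',w')$ is an independent copy
of $(\bfz,w)$, the real parts of
\[
(\bfm^\top\bfz)\,\overline{w(x_n)}
\qquad\text{and}\qquad
(\bfz^\top\bfA\bfz')\,\overline{w(x_n)w'(x_n)}
\]
are unbiased for $\bfm^\top\bfk_n$ and $\bfk_n^\top\bfA\bfk_n$. The factors in
parentheses do not depend on $n$. Counting each draw and function evaluation as
one operation, $T$ samples cost $\mcO(\tilde NT+M^2T)$, or
$\mcO(\tilde NT+MT)$ for diagonal $\bfS$. The remaining term of the bound,
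$-\frac12(\tr\bfS+\|\bfm\|^2-M-\log\det\bfS)$, fits within these costs when
$\bfS$ is stored as a Cholesky factor. These are the complexities obtained by
\citet{burt2020}.

\subsection{When the Optimal Covariance is Nearly Diagonal}
The third proposition of \citet{burt2020} concerns the eigenfunction features
$u_m=\lambda_m^{-1/2}\int\phi_m(x)f(x)p(x)\,dx$ of \citet{burt2019}. Here $p$ is
a probability density, the $\phi_m$ are real and orthonormal in $L^2(p)$, and
$\int k(x,x')\phi_m(x')p(x')\,dx'=\lambda_m\phi_m(x)$ with $\lambda_m>0$. Thus
$\cov(u_m,f(x))=\lambda_m^{1/2}\phi_m(x)$.\footnote{\citet{burt2020} print the
exponent as $-1/2$. This changes the limit below, but not the fact that it is
diagonal.} For independent inputs with density $p$, the strong law gives
$N^{-1}\Kuf\Kuf^\top\to\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_M)$, as in
their proof. Their operator norm estimates can be replaced by the continuity of
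matrix inversion: the optimal covariance
$\bfS^*=(\bfI+\sigma^{-2}\Kuf\Kuf^\top)^{-1}$ satisfies
\[
N\bfS^*=\big(N^{-1}\bfI+\sigma^{-2}N^{-1}\Kuf\Kuf^\top\big)^{-1}
\to\sigma^2\Lambda^{-1}\quad\text{almost surely.}
\]

\subsection{Convergence as Features are Added}
The Kullback--Leibler divergence from the optimal approximation to the
posterior is at most $t(1+\|\mathbf y\|^2/\sigma^2)/(2\sigma^2)$, where
$t=\tr(\Kff-\Kuf^\top\Kuf)$ and $[\Kff]_{n,n'}=k(x_n,x_{n'})$ \citep{burt2019}.
By \eqref{eq:main}, the functions $e_m=\sqrt C\,\psi_m$ are orthonormal, and
$\cov(u_m,f(x))=\langle e_m,b_x\rangle$ with
$b_x(\omega)=\sqrt{s(\omega)/C}\,e^{-i\omega\cdot x}$. Since $\|b_x\|_2^2=v$,
Pythagoras' theorem gives
\[
t=\sum_{n=1}^N\mathrm{dist}\big(b_{x_n},\mathrm{span}\{e_1,\dots,e_M\}\big)^2 .
\]
This tends to zero if $\{\psi_m\}_{m\geq1}$ is complete in $L^2(\R^D)$. No
splitting into even and odd functions is needed.

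\section{Related Work}\label{sec:related}
The closest proof is that of \citet[Appendix A]{burt2020}. It begins with the
estimate in Lemma~\ref{lem:same}, for $h=f$. It then inserts
\eqref{eq:kernel} into the double integral, justifies a second interchange over
$(x,x',\omega)$, factorizes, and checks that $\psi_m\in L^2$. The other
direction is obtained by reversing these steps, and $\Kuf$ by a further
calculation in the main text. Here the lemma is proved once and read for two
processes, and its reading for $w$ replaces all of the later steps. The
original proof is already elementary, so the saving is in the number of
arguments, not in the depth of the tools.

The first formula in \eqref{eq:main} is classical in the theory of linear
filters, where it is often derived from the representation of a stationary
process as a stochastic integral \citep{yaglom1987}. That route requires
constructing an orthogonal random measure and exchanging the stochastic
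integral with the one defining the feature.

Another route uses reproducing kernel Hilbert spaces.
\citet[Theorem 1.1]{tronarp2022} turn orthonormal bases of $L^2(\R)$ into
orthonormal bases of such a space. They assume an integrable kernel and rely on
the Fourier description of its norm \citep[Theorem 10.12]{wendland2004}.
\citet[Section 2]{sriperumbudur2010} give the analogous spectral formula for
embeddings of probability measures. To pass from either result to features of
$f$, one must still identify their covariances with inner products, which is
already the work done in Lemma~\ref{lem:same}.

Neither of our ingredients is new. The covariance formula behind
Lemma~\ref{lem:same} is standard, and \citet{wild2022} use it, with measures, to
treat inducing points and interdomain features together on compact domains. The
wave with a random frequency is the textbook example of a process with a
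prescribed spectrum \citep{yaglom1987}. It is the random Fourier feature of
\citet{rahimi2007}, and \citet{baxevani2019} study related processes. Random
feature methods average many waves to approximate a kernel, whereas we use one
wave and only its exact second moments. Our contribution is to use it to
shorten this proof.

\section{Conclusions}
The characterization of variational orthogonal features is a statement about
second moments, so it can be checked on any process with the right kernel. For
a random plane wave it reduces to the definition of the Fourier transform.
Sampling the same wave gives an unbiased estimator of the evidence lower bound.

\appendix
\section{Remarks on the Conditions}\label{app:conditions}

\paragraph{Complex values}
The functions $\psi_m$ in Proposition~\ref{prop:converse} may be complex, as
they are in the appendix of \citet{burt2020}. The statement in their main text
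calls them real, which cannot hold in general. If $s>0$ then
$\psi_m=\sqrt s\,\F[g_m]$ is forced, and for $g_m(x)=xe^{-x^2}$ this function
is nonzero and purely imaginary.

\paragraph{The inverse transform}
In Proposition~\ref{prop:converse}, $\F^{-1}$ is the inverse of the injective
map $\F$ on $L^1$. It is given by the usual integral whenever $\F[g_m]$ is
integrable, in particular for Schwartz functions $g_m$.

\paragraph{Zeros of the spectral density}
Where $s$ vanishes, $\psi_m/\sqrt s$ has the form $0/0$.
Proposition~\ref{prop:ortho} holds for every choice of values there that meets
its integrability conditions, and Proposition~\ref{prop:converse} uses the
values of $\F[g_m]$. The choice does not affect the feature: by
\eqref{eq:main}, two choices give features whose difference has variance zero.

\paragraph{Other priors}
The proof of Theorem~\ref{thm:main} does not use Gaussianity. A bounded
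measurable mean shifts each feature by a constant and leaves \eqref{eq:main}
unchanged. If $k(x,x')=\int e^{-i\omega\cdot(x-x')}d\nu(\omega)$ for a finite
measure $\nu$ with no density, drawing $\xi$ from $\nu/v$ gives
$\cov(u_m,u_{m'})=C^2\int\F[g_m]\overline{\F[g_{m'}]}\,d\nu$ by the same proof.

\end{document}
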